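# Dynamic Regret of Parametric Policy Optimization: Restarts, Fixed Share, and the Rates in Between

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a policy must be to track a changing environment. Over $K$ episodes with adversarial rewards, restarted softmax policy optimization has dynamic regret of order $K^{2/3}P_T^{1/3}$, where $P_T$ is the path length of the compared policies. Fixed share improves this to $\sqrt{KP_T}$, but it stores its policy as a table over states or as a list of all past critics.

We determine the trade-off between the two, for regret measured from the worst initial state. If the policy is an arbitrary function of $L$ linear combinations of past critics, the minimax dynamic regret is $\widetilde\Theta(K^{\alpha_L}P_T^{1-\alpha_L})$ with $\alpha_L=1/(2-2^{-L})$. If $P_T$ is unknown, the optimal overhead on $\sqrt{K(1+P_T)}$ is $\widetilde\Theta(K^{1/(2L+2)})$. For log-linear policies, no rule for computing the parameter from past critics, however nonlinear, improves on periodic restarts. Finally, our compact policies give a polynomial-time algorithm for adversarial linear MDPs with unknown transition. With dimension $d$ and horizon $H$, its dynamic regret is $\widetilde{\mathcal O}(\sqrt{d^3H^4K}+H^2\sqrt{KP_T}+d^3H^4)$, without knowledge of $P_T$.

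## 1 Introduction

Two properties make policy optimization suitable for large Markov decision processes (MDPs) [2, 3, 4]. First, it is local. Every state runs its own online learner on the action-value estimates, or *critics*, so the guarantee holds from every initial state. Second, it is compact. If the critics are linear in $d$ features, all these learners are represented by one vector, the running sum of the critics' weights.

In a non-stationary environment, the appropriate measure is the *dynamic regret*

$$\text{D-Regret}(K)=\sum_{k=1}^K\Big(V_{k,1}^{\pi_k^c}(s_1)-V_{k,1}^{\pi_k}(s_1)\Big)\tag{1}$$

against policies $\pi^c_1,\dots,\pi^c_K$ of path length $P_T$. Periodic restarts keep both properties and give a rate of $K^{2/3}P_T^{1/3}$ [5, 6]. Li, Zhao and Zhou [1] replaced restarts by the fixed-share update [7] and obtained the optimal rate $\sqrt{K(1+P_T)}$ in linear mixture MDPs.

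That improvement gives up compactness, since after $k$ steps the policy is a composition of $k$ nonlinear maps. In linear mixture MDPs this does no statistical harm. In linear MDPs, confidence bounds must hold uniformly over the policy class, and $kd$ parameters make the usual covering argument vacuous. Must a compact policy pay the restart rate? If not, how large must it be?

We answer both questions. Call a linear combination of past critics a *head*.

1. With $L$ heads and known $P_T$, the minimax rate is $\widetilde\Theta(K^{\alpha_L}P_T^{1-\alpha_L})$ (Theorems 1 and 2). The exponents are $2/3,\ 4/7,\ 8/15,\dots$. Thus $\Theta(\log\log K)$ heads are necessary and sufficient to match fixed share up to logarithmic factors.
2. With unknown $P_T$, the optimal overhead is $\widetilde\Theta(K^{1/(2L+2)})$. Matching fixed share now takes $\Theta(\log K/\log\log K)$ heads.
3. For log-linear policies, restarts are optimal among all rules for computing the parameter from the critics (Theorem 3). Any such rule with the standard $\mathcal O(\sqrt{K\log A})$ static regret for $A$ actions has *linear* regret against a comparator that switches twice.
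4. Adversarial linear MDPs admit a polynomial-time algorithm whose dynamic regret is optimal in $K$ and $P_T$, without knowledge of $P_T$ (Theorem 4). Neither its regret nor its running time depends on the number of states. To our knowledge, efficient $\sqrt K$ guarantees in this model were known only for static regret.

Three ideas drive the proofs.

- An ensemble needs meta-weights that record how each base-learner has performed at each state, and these have no short description. We replace each learner's gain by a *certified gain*. This is a lower bound on the gain whose cumulative value can be recomputed from the heads alone.
- A set of $L$ heads cannot separate $L+1$ time scales, because some step function on those scales lies in its kernel. We hide a small reward gap along that function.
- A linear score that prefers two feature vectors to zero also prefers their positive combinations. Tracking forces one such preference, and low static regret forces another. We construct a state at which their combination is a bad action.

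**Notations.** We write $[n]=\{1,\dots,n\}$, $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$ and $x_+=\max\{x,0\}$. The symbol $[x]_{[a,b]}$ denotes clipping to $[a,b]$. For $x\ge1$, $\lfloor x\rfloor_2$ is the largest power of two not exceeding $x$. Tildes hide polylogarithmic factors, and $K\ge2$ throughout.

## 2 Related Work

**Dynamic regret of adversarial MDPs.** Fei et al. [5] and Zhong et al. [6] use restarts. Li et al. [1] use fixed share, and their bound for unknown $P_T$ has an extra term counting switches of the best base-learner. Occupancy-measure methods achieve optimal rates without knowing the path length, in tabular MDPs with known transition [8] and in linear mixture MDPs [9]. Their running time grows with the number of states. Jonckheere et al. [10] transfer guarantees of per-state learners to MDPs. The reduction of Wei and Luo [11] covers linear MDPs, but its bounds scale with the variation of the environment, which can be linear in $K$ for adversarial rewards.

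**Policy optimization with linear function approximation.** In linear MDPs [12] with adversarial full-information rewards, Zhong and Zhang [13] obtain $K^{3/4}$ static regret. Sherman et al. [14] and Cassel and Rosenberg [15] obtain $\sqrt K$ by keeping the policy class small. Recent work treats bandit feedback [16] and the dependence on the horizon [17], again for static regret. Li, Zhang and Jiang [18] prove a static lower bound for a class of local parametric updates in offline learning. In our instances static regret is easy, and the obstruction comes from tracking.

**Adaptive regret.** Restarted learners on several time scales are a standard route to interval regret [19, 20]. György et al. [21] trade the number of learners against regret, and Lu and Hazan [22] reduce that number to $\mathcal O(\log\log K)$. Our algorithm is closest to the stacked combiners of Kapralov and Panigrahy [23] and to the baseline-protecting update of Sani et al. [24]. All these methods keep additional variables that depend nonlinearly on the history, and so would need a table over states. Our contribution is to eliminate those variables and to prove matching lower bounds. The grid behind $\alpha_L$ also appears in batched bandits [25].

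**Forecasting for downstream agents.** U-calibration [26] asks for one forecast that gives low static regret to every agent who best-responds to it. Bechavod et al. [27] give dynamic regret bounds for a given collection of agents. Reading states as agents and the policy parameter as the forecast, Theorem 3 is a lower bound for serving all agents against switching comparators.

## 3 Problem Setup

An episodic MDP has a finite state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, horizon $H$ and fixed transitions $\mathbb P_h$. In episode $k$, the learner plays a Markov policy $\pi_k$ and then observes the reward functions $r_{k,h}:\mathcal S\times\mathcal A\to[0,1]$. The value functions of a policy $\pi$ under $r_k$ are $V^\pi_{k,h}$ and $Q^\pi_{k,h}$. The path length is

$$P_T=\sum_{k=2}^K\sum_{h=1}^H\max_s\|\pi^c_{k,h}(\cdot\,|\,s)-\pi^c_{k-1,h}(\cdot\,|\,s)\|_1 .$$

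All episodes start at the same state $s_1$. Some restriction of this kind is needed, since a fresh initial state in every episode forces linear regret.

**Actors.** An *actor* receives critics $Q_1,Q_2,\dots:\mathcal S\times\mathcal A\to[0,1]$. It computes $\pi_k:\mathcal S\to\Delta(\mathcal A)$ from $Q_1,\dots,Q_{k-1}$ and private randomness. Policy optimization runs one actor for each step $h$. In Sections 4 and 5 the critics are exact, so actor $h$ receives $Q^{\pi_k}_{k,h}/H$.

Let $\mathfrak R(P)$ be the supremum of the expectation of (1) over initial states, reward sequences fixed in advance, and comparators with $P_T\le P$. The actor may know $K$, the state space and the features, but the same policies are evaluated from every initial state.

**Definition 1 ($L$-head actors).** For each $k$ and each value of its private randomness, an *$L$-head actor with $B$ control bits* has a menu of at most $2^B$ pairs $(c,F)$. Here $c\in\mathbb R^{L\times(k-1)}$, and $F:\mathcal S\times\mathbb R^{L\times A}\to\Delta(\mathcal A)$ is measurable. The actor selects a pair by any rule, which may read all past critics, and plays

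$$\pi_k(\cdot\,|\,s)=F\big(s,W_1(s,\cdot),\dots,W_L(s,\cdot)\big),\qquad W_l=\sum_{j<k}c_{lj}Q_j .$$

If the critics lie in a $d$-dimensional linear class, so do the heads. Restarts, sliding windows, discounting and momentum all have $B=0$. Restarts triggered by a change detector need $B=\lceil\log_2K\rceil$.

**Definition 2 (Linear MDPs [12]).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ such that $\mathbb P_h(s'\,|\,s,a)=\langle\phi(s,a),\mu_h(s')\rangle$ and $r_{k,h}(s,a)=\langle\phi(s,a),\theta_{k,h}\rangle$. We assume $\|\phi\|_2\le1$, $\|\theta_{k,h}\|_2\le\sqrt d$, and $\|\sum_{s'}\mu_h(s')V(s')\|_2\le\sqrt d\,\|V\|_\infty$ for every $V$. The vectors $\theta_{k,h}$ are revealed after episode $k$.

## 4 Optimal Dynamic Regret with $L$ Heads

### 4.1 Policy Improvement Phase

Algorithm 1 keeps $L$ running sums and resets the $l$-th every $\tau_l$ episodes. Level $l$ runs exponential weights over $A+1$ options. One option is to follow the slower level $l+1$, and it starts with weight $1-\gamma$. The actions share the remaining weight $\gamma$, as in fixed share. Each action pays a penalty of $4\eta_l$ per episode, which covers the cost of leaving the slower level.

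To weight its first option, level $l$ would normally need the realized gain of level $l+1$. We use the increment of that level's log-partition function instead. These increments telescope, so they can be recovered from differences of heads.

---

**Algorithm 1** NestShare

**Input:** periods $1=\tau_0,\tau_1,\dots,\tau_L$, each dividing the next.

Set $\gamma=1/(8LK)$, $\iota=\log(A/\gamma)$ and $\eta_l=\min\{1/4,\sqrt{\iota/(4\tau_l)}\}$.

In episode $k$, let $b_l=\tau_l\lfloor(k-1)/\tau_l\rfloor$ and $W_l=\sum_{j=b_l+1}^{k-1}Q_j$ for $0\le l\le L$, so that $W_0=0$. To evaluate the policy at a state $s$:

1. Set $\Psi_{L+1,j}=0$ for all $j$, and let $p^{L+1}$ be uniform on $\mathcal A$.
2. For $l=L,\dots,1$, compute for $j=0,\dots,l$
$$u_{l,j}=(1-\gamma)e^{\eta_l(\Psi_{l+1,j}-\Psi_{l+1,l})},\qquad v_{l,j}(a)=\frac\gamma A\,e^{\eta_l(W_l-W_j)(s,a)-4\eta_l^2(b_j-b_l)},$$
$$\Psi_{l,j}=\frac1{\eta_l}\log\Big(u_{l,j}+\sum_a v_{l,j}(a)\Big),$$
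and then set $p^l(a)\propto u_{l,0}\,p^{l+1}(a)+v_{l,0}(a)$.
3. Return $\pi_k(\cdot\,|\,s)=p^1$.

---

NestShare is an $L$-head actor with $B=0$. Its policy mixes $L$ softmax policies and the uniform policy, with state-dependent weights. Given the head values at a state, evaluation takes $\mathcal O(L^2A)$ operations.

**Lemma 1.** *For any critics with values in $[0,1]$, any $(s,a)$ and any interval $I\subseteq[K]$, NestShare satisfies*

$$\sum_{k\in I}\big(Q_k(s,a)-\langle\pi_k(\cdot\,|\,s),Q_k(s,\cdot)\rangle\big)\le R(|I|),$$

*where*

$$R(n)=1+4\sqrt\iota\,\Big(\sum_{l=0}^{L-1}\frac{\min\{n,2\tau_{l+1}\}}{\sqrt{\tau_l}}+\frac n{\sqrt{\tau_L}}\Big).$$

Dynamic regret weights these terms by the comparator's changing visitation probabilities, which is the difficulty identified in [1]. Interval bounds handle such weights through the level-set decomposition of Luo and Schapire [28].

**Lemma 2.** *Let $R:[0,\infty)\to[0,\infty)$ be concave. Suppose $\sum_{k\in I}g_k(s,a)\le R(|I|)$ for all $(s,a)$ and all intervals $I\subseteq[n]$. Then any distributions $q_1,\dots,q_n$ on $\mathcal S\times\mathcal A$ satisfy*

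$$\sum_{k=1}^n\langle q_k,g_k\rangle\le\rho\,R(n/\rho),\qquad\rho=1+\frac12\sum_{k=2}^n\|q_k-q_{k-1}\|_1 .$$

The proofs are in Appendices B.1 and B.2.

### 4.2 Regret Guarantee: Upper and Lower Bounds

Let $\alpha_L=1/(2-2^{-L})$. We use two grids, the first with a parameter $N\ge1$:

$$\tau_l=\big\lfloor N^{\alpha_L(2-2^{1-l})}\big\rfloor_2,\tag{2}$$

$$\tau_l=\big\lfloor K^{l/(L+1)}\big\rfloor_2 .\tag{3}$$

**Theorem 1.** *Run NestShare at every step with exact critics. The following bounds hold in every MDP, from every initial state and for every reward sequence.*

*(i) Given $P$, use grid (2) with $N=\max\{1,K/(1+P/2)\}$. For all comparators with $P_T\le P$,*

$$\text{D-Regret}(K)\le\mathcal O\big(H^2L\sqrt\iota\;K^{\alpha_L}(1+P)^{1-\alpha_L}\big).$$

*(ii) Use grid (3). For all comparators,*

$$\text{D-Regret}(K)\le\mathcal O\big(H^2L\sqrt\iota\;K^{\frac1{2L+2}}\sqrt{K(1+P_T)}\big).$$

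No other choice of heads, and no other way of combining them, does better.

**Theorem 2.** *Let $1\le L\le\log_2K$ and $B\ge0$. There is $S_0=1+\widetilde{\mathcal O}(BK^2)$ such that, for $H=1$, $A=2$ and $S\ge S_0$, every $L$-head actor with $B$ control bits satisfies both of the following.*

*(i) $\mathfrak R(P)\ge\widetilde\Omega(K^{\alpha_L}P^{1-\alpha_L})$ for every $P\in[4(L+1),K]$.*

*(ii) $\mathfrak R(P)\ge\widetilde\Omega\big(K^{\frac1{2L+2}}\sqrt{K(1+P)}\big)$ for some $P$.*

*The hidden factors do not depend on $B$ or $S$.*

The proofs are in Appendices B.3 and B.4.

**Remark 1 (origin of the rates).** A sum over $\tau_l$ noisy episodes cannot resolve a gap below $\tau_l^{-1/2}$. After a change, the next longer sum is unreliable for up to $\tau_{l+1}$ episodes. A change can therefore cost $\tau_{l+1}/\sqrt{\tau_l}$. Grid (2) equalizes these costs, and grid (3) equalizes their ratios to $\sqrt{\tau_{l+1}}$.

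**Remark 2 (control bits).** For $B=0$, one state suffices for the lower bound. For $B>0$, some growth of $S$ with $B$ is necessary, because otherwise the control bits could encode a table of policies.

## 5 Restarts Are Optimal for Log-Linear Policies

Theorem 2 restricts how the heads are formed. In low dimension, one might hope to escape it through a nonlinear update of a single parameter vector, such as projection, adaptive preconditioning or shrink-and-perturb [29]. We show that this is impossible.

**Definition 3 (Linear-score actors).** In a linear MDP with $H=1$, a *linear-score actor* computes $w_k\in\mathbb R^d$ as an arbitrary randomized function of $\phi$ and $\theta_1,\dots,\theta_{k-1}$. It plays a policy satisfying

$$\langle\phi(s,a),w_k\rangle\ge\langle\phi(s,a'),w_k\rangle\ \Longrightarrow\ \pi_k(a\,|\,s)\ge\pi_k(a'\,|\,s).$$

This includes softmax at any temperature, sparsemax, and greedy or $\epsilon$-greedy play with uniform tie-breaking. Memory and computation are unlimited. In this section, the supremum in $\mathfrak R$ ranges over linear rewards.

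**Theorem 3.** *Let $1\le p\le M\le K$ be integers, $d\ge4$, and $\sqrt{M/K}\le\Delta\le1$. Suppose $\mathbb R^{d-2}$ contains $M$ unit vectors with pairwise inner products at most $1-\Delta$. Then there is a $d$-dimensional feature map with $M+1$ actions on which every linear-score actor satisfies*

$$\mathfrak R(0)\ge c\sqrt{KM}\qquad\text{or}\qquad\mathfrak R(2p+2)\ge c\,\Delta\,pK/M,\tag{4}$$

*where $c>0$ is an absolute constant. In particular, for $4\le P\le K/32$, there is a feature map with $d=\mathcal O(\log K)$ and $A\le K$ on which every linear-score actor has*

$$\mathfrak R(P)\ge\Omega(K^{2/3}P^{1/3}).$$

The proof is in Appendix B.5.

**Remark 3 (the restart trade-off).** Softmax restarted every $\tau$ episodes has $\mathfrak R(P)=\mathcal O(K\sqrt{\log A/\tau}+P\tau)$. With $M=K/\tau$ and $\Delta=1/2$, (4) says that the two terms cannot both be improved by more than logarithmic factors.

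**Remark 4 (dimension four).** For $M\ge4$, equally spaced points on a circle allow $d=4$ and $\Delta=8/M^2$. Taking $p=1$ and $M=\lceil K^{1/7}\rceil$ gives $\mathfrak R(4)=\Omega(K^{4/7})$. Next, suppose an actor guarantees $\mathfrak R(0)\le C\sqrt{K\log A}$ on every feature map. For a sufficiently large constant $M=M(C)$, the first alternative in (4) fails. Hence $\mathfrak R(4)=\Omega(K)$, with a comparator that switches at most twice.

**Remark 5 (scope).** Both lower bounds concern the worst initial state. They therefore also bound ordinary dynamic regret for any method whose actor reads only the critics, as in [2, 4, 5]. A learner that cares about one known initial state could estimate the values of several policies there and select among them. The lower bounds do not cover that learner.

## 6 Adversarial Linear MDPs with Unknown Transition

We now estimate the critics from trajectories. Algorithm 2 in Appendix A combines NestShare with optimistic least-squares evaluation. Following [14, 15], it avoids clipping the critics and freezes the bonus during epochs, so sums of critics remain low-dimensional. Uncertain state-action pairs receive the maximal value, as in R-max [30]. Each policy then has only $\mathcal O(d^2+Ld)$ parameters per step.

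**Theorem 4.** *Consider a linear MDP with unknown transition, whose rewards may depend on past episodes. With probability at least $1-\delta$, simultaneously for all comparators, Algorithm 2 ensures*

$$\text{D-Regret}(K)\le\widetilde{\mathcal O}\big(\sqrt{d^3H^4K}+H^2\sqrt{KP_T}+d^3H^4\big).$$

*It does not use $P_T$, and it performs $\mathrm{poly}(d,H,K,A)$ arithmetic operations and feature evaluations.*

The proof is in Appendix B.6.

**Remark 6 (optimality).** The first term is the rate of LSVI-UCB for fixed rewards [12]. For $P_T\le K$, the standard lower bound $\Omega(\sqrt{K(1+P_T)})$ holds already with one state and two actions. The dependence on $K$ and $P_T$ is therefore optimal up to logarithmic factors. We do not claim optimality in $d$ or $H$.

## 7 Conclusion and Future Work

Restarts and fixed share are the endpoints of a hierarchy indexed by the number of heads. We determined its exponents for both known and unknown path length, and showed that log-linear actors cannot improve on its first level. A logarithmic number of heads is enough to bring the fixed-share rate to linear MDPs.

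Several questions remain. Our lower bounds use $H=1$ and leave the dependence on the horizon open. We do not know the exact exponent for linear-score actors in fixed dimension. Bandit feedback is also not covered.

## A Algorithm for Linear MDPs

Write $\phi_{k,h}=\phi(s_{k,h},a_{k,h})$ and $\Lambda_{k,h}=I+\sum_{j<k}\phi_{j,h}\phi_{j,h}^\top$. Each step $h$ has its own epochs, and $k_h$ denotes the first episode of its current epoch.

---

**Algorithm 2** NestShare-LS

**Input:** the bonus scale $\beta$ in (10).

Each step runs NestShare with $L=\lceil\log_2K\rceil$ and grid (3). For $k=1,\dots,K$:

1. For each $h$ such that $k=1$ or $\det\Lambda_{k,h}>2\det\Lambda_{k_h,h}$, start a new epoch:
   - Set $k_h=k$ and restart actor $h$, including its episode counter.
   - Round each entry of $\Lambda_{k,h}$ to the nearest multiple of $1/d$ to obtain a symmetric matrix $\bar\Lambda_h$.
   - Set $\Gamma_h(s,a)=2\beta\|\phi(s,a)\|_{\bar\Lambda_h^{-1}}$.
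2. Play the actors' policies $\pi_{k,h}$, observe $\theta_{k,1},\dots,\theta_{k,H}$, and set $V_{k,H+1}=0$.
3. For $h=H,\dots,1$, let $w_{k,h}$ be the point of $\frac1{dK}\mathbb Z^d$ nearest to
$$\theta_{k,h}+\Lambda_{k_h,h}^{-1}\sum_{j<k_h}\phi_{j,h}V_{k,h+1}(s_{j,h+1}).$$
Set
$$Q_{k,h}(s,a)=\begin{cases}\langle\phi(s,a),w_{k,h}\rangle+\Gamma_h(s,a)&\text{if }\Gamma_h(s,a)\le1,\\ 3(H-h+1)&\text{otherwise,}\end{cases}$$
and $V_{k,h}(s)=\big[\langle\pi_{k,h}(\cdot\,|\,s),Q_{k,h}(s,\cdot)\rangle\big]_{[0,3H]}$. Give $Q_{k,h}/(3H)$ to actor $h$.

---

A head is stored as a sum of vectors $w_{j,h}$ together with the number of terms. Policies and values are evaluated only at observed states.

## B Proofs

### B.1 Proof of Lemma 1

*Proof.* Fix $s$, and write $x_k=Q_k(s,\cdot)$ and $X_t=\sum_{k\le t}x_k$. A *level-$l$ block* is a set $\{b+1,\dots,b+\tau_l\}$ with $\tau_l\mid b$.

**Certified gains.** Set $G_{L+1}\equiv0$. For $l=L,\dots,1$, set $G_l(0)=0$. Whenever $\tau_l\mid b$ and $b\le t\le b+\tau_l$, define

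$$G_l(t)-G_l(b)=\frac1{\eta_l}\log\Big((1-\gamma)e^{\eta_l(G_{l+1}(t)-G_{l+1}(b))}+\frac\gamma A\sum_ae^{\eta_l(X_t-X_b)(a)-4\eta_l^2(t-b)}\Big).\tag{5}$$

The right side vanishes at $t=b$, so the definition is consistent.

In episode $k$, for $j\le l$, we have $b_l\le b_j<b_l+\tau_l$ and $X_{b_j}-X_{b_l}=(W_l-W_j)(s,\cdot)$. Downward induction on $l$ gives $\Psi_{l,j}=G_l(b_j)-G_l(b_l)$. Since $b_0=k-1$, the numbers $u_{l,0}$ and $v_{l,0}(a)$ are the terms inside the logarithm in (5) at $(b,t)=(b_l,k-1)$.

Normalize these terms to a probability vector $(\lambda_\circ,(\lambda_a)_a)$, and put $m^l=G_l(k)-G_l(k-1)$. Then

$$p^l(a)=\lambda_\circ p^{l+1}(a)+\lambda_a,\qquad m^l=\frac1{\eta_l}\log\Big(\lambda_\circ e^{\eta_lm^{l+1}}+\sum_a\lambda_ae^{\eta_l(x_k(a)-4\eta_l)}\Big).$$

**Certified gains are lower bounds.** We claim that $m^l\in[-1,1]$ and $m^l\le\langle p^l,x_k\rangle$. This holds for $l=L+1$. Suppose it holds for $l+1$. Then $m^l$ is an exponential mean of numbers in $[-1,1]$, so it lies in that interval.

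Put $z_a=\eta_l(x_k(a)-m^{l+1})\in[-\eta_l,2\eta_l]$. The inequality $e^{z-z^2}\le1+z$ for $z\ge-1/2$ gives $e^{z_a-4\eta_l^2}\le1+z_a$. Hence

$$m^l\le m^{l+1}+\frac1{\eta_l}\log\Big(1+\sum_a\lambda_az_a\Big)\le\lambda_\circ m^{l+1}+\sum_a\lambda_ax_k(a)\le\langle p^l,x_k\rangle .$$

**One block.** Write $G_l(J)$ for the increment of $G_l$ over an interval $J$. Let $J$ be a level-$l$ block with $l\ge1$. Keeping a single term inside the logarithm in (5) gives the two bounds

$$G_l(J)\ge G_{l+1}(J)-8\gamma|J|,\qquad G_l(J)\ge\sum_{k\in J}x_k(a)-4\eta_l\tau_l-\frac\iota{\eta_l}.\tag{6}$$

The first uses $\log(1-\gamma)\ge-2\gamma$ and $\eta_l\tau_l\ge1/4$. For each $j<l$, the set $J$ is a union of level-$j$ blocks. The claim and the first bound in (6) therefore give

$$\sum_{k\in J}\langle\pi_k(\cdot\,|\,s),x_k\rangle\ge G_1(J)\ge G_l(J)-8\gamma L|J| .$$

If $\tau_l\ge4\iota$, the second bound in (6) shows that the regret on $J$ is at most $4\sqrt{\iota\tau_l}+8\gamma L|J|$. If $\tau_l<4\iota$, which includes $l=0$, the same bound holds because the regret is at most $\tau_l$.

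**An interval.** Partition $I$ by taking all level-$L$ blocks it contains, then all level-$(L-1)$ blocks in the remainder, and so on down to level $0$. For $l<L$, the chosen level-$l$ blocks lie in the at most two level-$(l+1)$ blocks that meet $I$ without being contained in it. Their total length is thus at most $\min\{|I|,2\tau_{l+1}\}$. The level-$L$ blocks have total length at most $|I|$. Summing over blocks and using $8\gamma L|I|\le1$ proves the lemma. ∎

### B.2 Proof of Lemma 2

*Proof.* Set $q_0=0$. For each $(s,a)$ and $y\in[0,1)$, split $\{k:q_k(s,a)>y\}$ into maximal intervals. Summing over $(s,a)$ and integrating over $y$ defines a measure $\omega$ on triples $(s,a,I)$, with

$$q_k(s,a)=\sum_{I\ni k}\omega(s,a,I).$$

An interval starts at $k$ exactly when $q_{k-1}(s,a)\le y<q_k(s,a)$. The total mass of $\omega$ is therefore $\sum_{k,s,a}(q_k-q_{k-1})_+(s,a)=\rho$. Also $\sum\omega(s,a,I)|I|=n$. By Jensen's inequality,

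$$\sum_k\langle q_k,g_k\rangle=\sum_{s,a,I}\omega(s,a,I)\sum_{k\in I}g_k(s,a)\le\sum_{s,a,I}\omega(s,a,I)R(|I|)\le\rho R(n/\rho).\qquad∎$$

### B.3 Proof of Theorem 1

*Proof.* Let $q_{k,h}$ be the law of $(s_h,a_h)$ under $\pi_k^c$. By Lemma 5, the quantity $\rho_h$ of Lemma 2 for this sequence is at most $\min\{K,1+P_T/2\}$. Lemma 4 with exact critics, followed by Lemmas 1 and 2, gives

$$\text{D-Regret}(K)\le H\sum_{h=1}^H\rho_hR(K/\rho_h).$$

Since $R$ is concave and nonnegative, $\rho\mapsto\rho R(K/\rho)$ is nondecreasing.

(i) Grid (2) satisfies $\tau_{l+1}/\sqrt{\tau_l}\le\sqrt2N^{\alpha_L}$ and $N/\sqrt{\tau_L}\le\sqrt2N^{\alpha_L}$. Thus $R(N)=\mathcal O(L\sqrt\iota N^{\alpha_L})$. Since $\rho_h\le K/N$, the regret is at most $H^2(K/N)R(N)$, which gives the claim.

(ii) Use $\min\{n,2\tau_{l+1}\}\le\sqrt{2n\tau_{l+1}}$ and $n\le\sqrt{nK}$. For $1\le n\le K$, grid (3) gives

$$R(n)=\mathcal O\big(L\sqrt\iota\,K^{1/(2L+2)}\sqrt n\big).\tag{7}$$

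Substituting $n=K/\rho_h$ finishes the proof. ∎

### B.4 Proof of Theorem 2

Let $D=\sqrt{C(L+2)\log K}$ for a sufficiently large absolute constant $C$. Set

$$\zeta=\frac1{42(L+2)^{5/2}D},\qquad S_0=1+\lceil4BK^2/\zeta^2\rceil .$$

We first prove a statement for an arbitrary grid.

**Lemma 3.** *Let $1=\tau_0\mid\tau_1\mid\dots\mid\tau_{L+1}\mid K'$ with $K'\le K$. For $0\le l\le L$, let $1\le p_l\le K'/\tau_{l+1}$ be integers, and put $N_l=p_l\tau_{l+1}/\sqrt{\tau_l}$. Under the assumptions of Theorem 2, some $l$ satisfies $\mathfrak R(4(L+1)p_l)\ge\zeta N_l$.*

*Proof.* Split $[K']$ into consecutive *$l$-intervals* of length $\tau_{l+1}$, and let $I_l(k)$ be the one containing $k$. Intervals with different indices $l$ are treated as distinct, even if they are equal as sets.

**The instance.** Each state $s$ independently draws the following data $\mathcal D_s$.

- An index $l$, uniform on $\{0,\dots,L\}$.
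- A uniformly random set of $p_l$ *selected* $l$-intervals. An interval is *active* if it is selected, or if it is a $j$-interval with $j>l$ that contains a selected one.
- Independent standard Gaussians $g_I$ for the active intervals, and $\xi_k$ for $k\le K'$.

Put

$$\nu_k=\tau_l^{-1/2}\sum_{\text{active }I\ni k}g_I,\qquad x_k=\nu_k+\xi_k .$$

The rewards are $r_k(s,0)=1/2$ and $r_k(s,1)=1/2+[x_k/D]_{[-1/2,1/2]}$. After episode $K'$, all rewards equal $1/2$.

The comparator for initial state $s$ plays action $\mathbb 1[\nu_k>0]$ at $s$ and is constant at other states. There are at most $(L+1)p_l$ active intervals, so its path length is at most $4(L+1)p_l$. Its normalized regret in episode $k$ is

$$Y_{k,s}=N_l^{-1}\big(\mathbb 1[\nu_k>0]-\pi_k(1\,|\,s)\big)\big(r_k(s,1)-r_k(s,0)\big).$$

Since $N_l\ge1$, we have $|Y_{k,s}|\le1/2$. It suffices to prove $S^{-1}\sum_s\sum_{k\le K'}\mathbb E\,Y_{k,s}\ge\zeta$ for each fixed value of the actor's randomness. Averaging then yields a state and a realization of the data that witness the lemma.

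**Two reductions.** Let $\mathsf C_k$ be the pair chosen from the menu in episode $k$. The $\mathcal D_s$ are independent, so the mutual informations satisfy $\sum_sI(\mathcal D_s;\mathsf C_k)\le B\log2$. In $Y_{k,s}$, replace $\mathsf C_k$ by an independent copy. By Pinsker's and Jensen's inequalities, this changes the average above by at most $K\sqrt{B/S}\le\zeta/2$.

Next, remove the clipping at state $s$, both in the heads and in the rewards. Given $l$ and the selected intervals, each $x_j$ is a centered Gaussian of variance at most $L+2$. Clipping therefore occurs at $s$ with probability at most $2K^{1-C/8}$. By Cauchy–Schwarz, the average changes by at most $K\sqrt{2K^{1-C/8}}$, which is at most $\zeta/2$ for large $C$.

It remains to show that the modified variables satisfy $\mathbb E\,Y_{k,s}\ge2\zeta/K'$.

**Regret and posterior variance.** Condition on the independent pair $(c,F)$, on $l$, and on the selected intervals. The policy at $s$ is now a function of $cx_{<k}\in\mathbb R^L$, and $\xi_k$ is independent of $(\nu_k,x_{<k})$. Let $\hat\nu=\mathbb E[\nu_k\mid cx_{<k}]$, $\varsigma^2=\operatorname{Var}(\nu_k)$ and $v=\operatorname{Var}(\nu_k\mid cx_{<k})$. All these variables are jointly Gaussian, so

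$$N_lD\cdot\mathbb E\,Y_{k,s}\ge\mathbb E(\nu_k)_+-\mathbb E(\hat\nu)_+=\frac{\varsigma-\sqrt{\varsigma^2-v}}{\sqrt{2\pi}}\ge0.\tag{8}$$

**A scale that the heads miss.** Put $J_j=I_j(k)\cap[k-1]$ and $J_{-1}=\emptyset$. The $L+1$ vectors $c\,\mathbb 1_{J_j\setminus J_{j-1}}\in\mathbb R^L$ are linearly dependent. After dividing a dependence by its coefficient of largest magnitude, we obtain $y_0,\dots,y_L\in[-1,1]$ and an index $l^*$ such that

$$y_{l^*}=1,\qquad cf=0\quad\text{for}\quad f=\sum_{j=0}^Ly_j\mathbb 1_{J_j\setminus J_{j-1}} .$$

The index $l^*$ depends only on $c$ and $k$.

Suppose that $l=l^*$ and that $I_l(k)$ is selected. Then $I_j(k)$ is active for all $j\ge l$. With $y_{L+1}=0$, define a shift $z$ of the standard Gaussian vector $(g,\xi)$ as follows.

- Add $y_j-y_{j+1}$ to $g_{I_j(k)}$ for each $j\ge l$.
- Add $\tau_l^{-1/2}(f_t-1)$ to $\xi_t$ for each $t\in J_{l-1}$.

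This shift changes $x_{<k}$ by $\tau_l^{-1/2}f$, so it leaves $cx_{<k}$ unchanged. It changes $\nu_k$ by $\tau_l^{-1/2}$. Since $|J_{l-1}|\le\tau_l$, we have $\|z\|_2^2\le4(L+2)$.

For a standard Gaussian vector $Z$ and a matrix $U$, the variance of $\langle a,Z\rangle$ given $UZ$ is the squared norm of the projection of $a$ onto $\ker U$. It is therefore at least $\langle a,z\rangle^2/\|z\|_2^2$ for any nonzero $z\in\ker U$. Hence $v\ge1/(4(L+2)\tau_l)$. Also $\varsigma^2\le(L+1)/\tau_l$, so the fraction in (8) is at least

$$\frac v{2\varsigma\sqrt{2\pi}}\ge\frac1{21(L+2)^{3/2}\sqrt{\tau_l}} .$$

Given $(c,F)$, the event that $l=l^*$ and $I_l(k)$ is selected has probability $p_{l^*}\tau_{l^*+1}/((L+1)K')$. Outside this event, (8) is still nonnegative. Therefore

$$\mathbb E\,Y_{k,s}\ge\frac1{21(L+2)^{5/2}DK'}=\frac{2\zeta}{K'}.\qquad∎$$

*Proof of Theorem 2.* (i) Let $p=\lfloor P/(4(L+1))\rfloor$ and $N=K/p$. Use grid (2) for $0\le l\le L+1$, with $K'=p\tau_{L+1}$ and $p_l=p$. Then $N_l\ge pN^{\alpha_L}/2$ for every $l$. Lemma 3 gives $\mathfrak R(P)\ge\zeta K^{\alpha_L}p^{1-\alpha_L}/2$.

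(ii) Use grid (3) for $0\le l\le L+1$, with $K'=\tau_{L+1}\ge K/2$ and $p_l=K'/\tau_{l+1}$. Let $l$ be the index from Lemma 3 and put $P=4(L+1)p_l$. Then

$$\frac{\mathfrak R(P)}{\sqrt{K(1+P)}}\ge\zeta\sqrt{\frac{\tau_{l+1}}{10(L+1)\tau_l}}\ge\frac{\zeta K^{1/(2L+2)}}{\sqrt{20(L+1)}}.\qquad∎$$

### B.5 Proof of Theorem 3

*Proof.* Let $z_1,\dots,z_M$ be the given unit vectors. Set

$$n=\lfloor K/M\rfloor,\quad K'=nM\ge K/2,\quad\kappa=\frac1{200\sqrt n},\quad\varepsilon=\frac{2\kappa}\Delta\le1 .$$

**Rewards.** Split $[K']$ into $M$ segments of length $n$, and let $j(k)$ be the segment containing $k$. Draw $\sigma$ uniformly from $\{\pm1\}^M$. Given $\sigma$, draw independent signs $\xi_k$ with mean $-\kappa\sigma_{j(k)}$. Set $\theta_k=(1,z_{j(k)},\xi_k)$ for $k\le K'$, and $\theta_k=0$ afterwards. Sums over $k$ below range over $[K']$.

**Features.** We describe each action by a *raw feature* $\varphi$ of norm at most $3$, and set $\phi=(1/2,0,0)+\varphi/12$. This satisfies Definition 2 and keeps rewards in $[0,1]$. Raw features give the same ordering of scores as $\phi$, and multiply regret by $12$. Define

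$$f_j=(\Delta/8-1,\ z_j,\ 0),\qquad g_\pm=(\kappa/4,\ 0,\ \pm1).$$

Every state has a *safe* action with raw feature $0$. There are three kinds of states.

- Partition $[M]$ into at most $2M/p$ groups of at most $p$ consecutive indices. For each group $\mathcal G$, the state $s_{\mathcal G}$ has the additional actions $f_j$, $j\in\mathcal G$.
- The states $s_+$ and $s_-$ have the additional action $g_+$ and $g_-$, respectively.
- For each $\sigma'\in\{\pm1\}^M$, the state $s_{\sigma'}$ has the additional actions $\varepsilon f_j+g_{\sigma'_j}$, $j\in[M]$.

Pad every state to $M+1$ actions with the raw feature $(-1,0,0)$, whose raw reward is $-1$. The feature map does not depend on the random vector $\sigma$.

We repeatedly use one consequence of Definition 3: an action has probability at most $1/2$ if some other action has at least as large a score.

**Tracking forces a preference for $f_{j(k)}$.** In segment $j$, the raw reward of $f_j$ is $\Delta/8$, and that of every other $f_i$ is negative. At $s_{\mathcal G}$, compare with the best action of each episode. This comparator switches at most $p+1$ times, and the regret against it is nonnegative in every episode. If $j(k)\in\mathcal G$ and $\langle f_{j(k)},w_k\rangle<0$, the raw regret is at least $\Delta/16$. Summing over groups,

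$$\sum_k\Pr\big(\langle f_{j(k)},w_k\rangle<0\big)\le\frac{384M}{p\Delta}\,\mathfrak R(2p+2).\tag{9a}$$

**Low static regret forces a preference for $g_\pm$.** Let $m_k=\mathbb E[\xi_k\mid\xi_{<k}]=-\kappa\,\mathbb E[\sigma_{j(k)}\mid\xi_{<k}]$. The quantity $\mathbb E|m_k|/\kappa$ is the total variation distance between the two possible laws of the earlier signs in the current segment. Each sign contributes KL divergence $\kappa\log\frac{1+\kappa}{1-\kappa}\le4\kappa^2$. By Pinsker's inequality,

$$\mathbb E|m_k|\le\kappa^2\sqrt{2n}\le\kappa/128 .$$

At $s_\pm$, compare with the fixed action $g_\pm$. Given the past, the expected raw regret in episode $k$ is at least $(1-\pi_k(g_\pm\,|\,s_\pm))\kappa/4-|m_k|$. For each of the two signs, this gives

$$\sum_k\Pr\big(\langle g_\pm,w_k\rangle<0\big)\le\frac{K'}{16}+\frac{96}\kappa\,\mathfrak R(0).\tag{9b}$$

**The combination is a bad action.** Condition on $\sigma$ and consider the state $s_\sigma$. In segment $i$, the action $\varepsilon f_j+g_{\sigma_j}$ has mean raw reward

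$$\varepsilon(\langle z_i,z_j\rangle-1)+\frac\kappa2-\kappa\sigma_i\sigma_j .$$

This equals $-\kappa/2$ for $j=i$, and is at most $-2\kappa+\kappa/2+\kappa=-\kappa/2$ for $j\ne i$. In every episode $k\le K'$, the safe action thus exceeds all others in mean by at least $\kappa/2$. Moreover, $\xi_k$ is independent of $\pi_k$ given $\sigma$.

Let $E_k$ be the event that $f_{j(k)}$, $g_+$ and $g_-$ all have nonnegative inner product with $w_k$. On $E_k$, linearity gives the action $\varepsilon f_{j(k)}+g_{\sigma_{j(k)}}$ a nonnegative raw score. The safe action then has probability at most $1/2$, and the expected raw regret against it is at least $\kappa/4$. Averaging over $\sigma$,

$$\sum_k\Pr(E_k)\le\frac{48}\kappa\,\mathfrak R(0).\tag{9c}$$

**Conclusion.** In every episode, at least one of the four events in (9a)–(9c) occurs. Therefore

$$\frac78K'\le\frac{240}\kappa\,\mathfrak R(0)+\frac{384M}{p\Delta}\,\mathfrak R(2p+2).$$

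Since $\kappa K'=\sqrt{K'M}/200$ and $K'\ge K/2$, this proves (4).

For the final claim, take $p=\lfloor P/2\rfloor-1\ge P/6$, $M=\lceil K^{1/3}p^{2/3}\rceil$ and $\Delta=1/2$. Then $p\le M\le K/4$. By Hoeffding's inequality and a union bound, $M$ normalized random sign vectors in dimension $\lceil16\log(2M)\rceil$ have pairwise inner products at most $1/2$ with positive probability. Both thresholds in (4) are $\Omega(K^{2/3}P^{1/3})$, and $\mathfrak R$ is nondecreasing. ∎

### B.6 Proof of Theorem 4

*Proof.* **A finite class of value functions.** The values $V_{k,h+1}$ lie in $[0,3H]$, so $\|w_{k,h}\|_2\le\sqrt d+3HK+1$. The function $V_{k,h}$ is determined by the following data:

- the step $h$ and the actor's episode counter;
- the matrix $\bar\Lambda_h$, whose entries lie in $\frac1d\mathbb Z\cap[-K,K]$;
- the vector $w_{k,h}$ and the $L$ vector sums defining the heads, each a point of $\frac1{dK}\mathbb Z^d$ with norm at most $K(\sqrt d+3HK+1)$.

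All value functions therefore belong to a deterministic class $\mathcal V$. Its size is at most a number $N_{\mathcal V}$ that does not depend on $\beta$ and satisfies $\log N_{\mathcal V}=\mathcal O((d^2+Ld)\log(dHK))$. Set

$$\beta=3H\sqrt{d\log K+\log(2HN_{\mathcal V}/\delta)}+3H\sqrt d+1=\widetilde{\mathcal O}(dH).\tag{10}$$

**The bonus.** Fix $(k,h)$ and write $\Lambda=\Lambda_{k_h,h}$. Rounding changes $\Lambda$ by at most $1/2$ in operator norm, so $\frac12\Lambda\preceq\bar\Lambda_h\preceq\frac32\Lambda$. The eigenvalues of $\Lambda^{-1/2}\Lambda_{k,h}\Lambda^{-1/2}$ are at least $1$ and have product at most $2$, so $\Lambda_{k,h}\preceq2\Lambda$. Hence

$$\beta\|\phi\|_{\Lambda^{-1}}\le\Gamma_h\le4\beta\|\phi\|_{\Lambda_{k,h}^{-1}}.\tag{11}$$

Since $\det\Lambda_{k,h}\le K^d$, each step has at most $1+d\log_2K$ epochs.

**Optimism.** For $V\in\mathcal V$, put $\bar w=\sum_{s'}\mu_h(s')V(s')$ and $\epsilon_j=V(s_{j,h+1})-\langle\phi_{j,h},\bar w\rangle$. Then

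$$\Lambda^{-1}\sum_{j<k_h}\phi_{j,h}V(s_{j,h+1})-\bar w=\Lambda^{-1}\Big(\sum_{j<k_h}\phi_{j,h}\epsilon_j-\bar w\Big).$$

Apply Lemma 6 with a union bound over $h$ and $V$. With probability at least $1-\delta/2$, the $\Lambda^{-1}$-norm of the noise sum is always at most the first term of (10). Also $\|\bar w\|_2\le3H\sqrt d$. Rounding $w_{k,h}$ changes its inner product with $\phi$ by at most $\|\phi\|_2/K\le\|\phi\|_{\Lambda^{-1}}$. On this event, (11) gives

$$\big|\langle\phi,w_{k,h}\rangle-r_{k,h}-\mathbb P_hV_{k,h+1}\big|\le\Gamma_h$$

for all $k$, $h$ and $(s,a)$.

Put $e_{k,h}=Q_{k,h}-r_{k,h}-\mathbb P_hV_{k,h+1}$. Suppose $0\le V_{k,h+1}\le3(H-h)$. Where $\Gamma_h\le1$, we have $0\le e_{k,h}\le2\Gamma_h\le2$. Elsewhere, $0\le e_{k,h}\le3H$. In both cases, $0\le Q_{k,h}\le3(H-h+1)$. By backward induction, the clipping of $V_{k,h}$ is inactive, the actors receive critics in $[0,1]$, and

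$$0\le e_{k,h}\le\bar e_{k,h}:=2\min\{\Gamma_h,1\}+3H\,\mathbb 1[\Gamma_h>1].$$

Applying Lemma 4 with $\pi'=\pi_k^c$ and with $\pi'=\pi_k$ gives

$$\text{D-Regret}(K)\le\sum_{k,h}\mathbb E_{\pi_k^c}\big[Q_{k,h}(s_h,a_h)-V_{k,h}(s_h)\big]+\sum_{k,h}\mathbb E_{\pi_k}\big[\bar e_{k,h}(s_h,a_h)\big].\tag{12}$$

**The first sum.** With $L=\lceil\log_2K\rceil$, (7) gives $R(n)=\widetilde{\mathcal O}(\sqrt n)$. Fix $h$ and apply Lemma 2 within each epoch. The epoch lengths sum to $K$. By Lemma 5, the values of $\rho$ sum to at most $1+d\log_2K+P_T/2$. Apply Cauchy–Schwarz, rescale by $3H$, and sum over $h$. The first sum in (12) is then $\widetilde{\mathcal O}(H^2\sqrt{K(d+P_T)})$ for every comparator.

**The second sum.** Both $\pi_k$ and $\bar e_{k,h}$ are determined before episode $k$ is played. Let $U_k=\sum_h\bar e_{k,h}(s_{k,h},a_{k,h})\in[0,5H^2]$, and let $\bar U_k$ be its conditional mean given the past. The second sum in (12) is $\sum_k\bar U_k$.

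Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_{j\le k}(\bar U_j/2-U_j)/(5H^2)\big)$ is a supermartingale. With probability at least $1-\delta/2$, therefore,

$$\sum_k\bar U_k\le2\sum_kU_k+10H^2\log(2/\delta).$$

Use $\mathbb 1[\Gamma_h>1]\le\Gamma_h^2$, (11), Lemma 7 and Cauchy–Schwarz to obtain

$$\sum_kU_k\le8H\beta\sqrt{2dK\log(1+K)}+96H^2\beta^2d\log(1+K)=\widetilde{\mathcal O}\big(\sqrt{d^3H^4K}+d^3H^4\big).$$

Substituting into (12) proves the regret bound.

Each episode evaluates policies and values at $\mathcal O(KH)$ observed states. Each evaluation costs $\mathcal O(A(d^2+Ld+L^2))$ operations, which proves the claim on running time. ∎

## C Supporting Lemmas

The first lemma is the standard extended performance difference identity (see [4]).

**Lemma 4.** *Given functions $Q_h$ and a policy $\pi$, let $V_h(s)=\langle\pi_h(\cdot\,|\,s),Q_h(s,\cdot)\rangle$, $V_{H+1}=0$ and $e_h=Q_h-r_h-\mathbb P_hV_{h+1}$. For every policy $\pi'$,*

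$$V_1^{\pi'}(s_1)-V_1(s_1)=\sum_{h=1}^H\mathbb E_{\pi'}\big[Q_h(s_h,a_h)-V_h(s_h)-e_h(s_h,a_h)\big].$$

*Proof.* The $h$-th summand equals $\mathbb E_{\pi'}[r_h(s_h,a_h)+V_{h+1}(s_{h+1})-V_h(s_h)]$, and the sum telescopes. ∎

**Lemma 5 (see [1, 8]).** *Let $q_h$ and $q_h'$ be the laws of $(s_h,a_h)$ under $\pi$ and $\pi'$ from the same initial state. Then*

$$\|q_h-q_h'\|_1\le\sum_{i\le h}\max_s\|\pi_i(\cdot\,|\,s)-\pi_i'(\cdot\,|\,s)\|_1 .$$

*Proof.* A common transition kernel does not increase $\ell_1$ distance. Drawing the action at step $i$ increases it by at most the $i$-th summand. The claim follows by induction on $h$. ∎

For the last two lemmas, let $\phi_1,\phi_2,\dots\in\mathbb R^d$ have norm at most $1$, and put $\Lambda_k=I+\sum_{j<k}\phi_j\phi_j^\top$.

**Lemma 6 (Abbasi-Yadkori et al. [31, Theorem 1]).** *Suppose $\phi_j$ is predictable, and $\epsilon_j$ is adapted and conditionally $\varsigma$-sub-Gaussian with mean zero. With probability at least $1-\delta$, for all $k$,*

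$$\Big\|\sum_{j<k}\phi_j\epsilon_j\Big\|_{\Lambda_k^{-1}}^2\le2\varsigma^2\log\frac{\sqrt{\det\Lambda_k}}\delta .$$

**Lemma 7 (Abbasi-Yadkori et al. [31, Lemma 11]).** *It holds that $\sum_{k=1}^K\|\phi_k\|^2_{\Lambda_k^{-1}}\le2d\log(1+K)$.*
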